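# Stability of Online Regularized Latent Semantic Indexing: A Short Proof via an Explicit Formula

Claude

*Autonomous unpublished manuscript*

Online Regularized Latent Semantic Indexing (RLSI) learns a term-topic matrix from a stream of documents. Its convergence theorem, due to Wang, Xu, Li, and Craswell, bounds the change in this matrix at time $t$ by an explicit constant times $T/(t+1)$, where $T$ bounds the number of rounds needed by coordinate descent. In this paper we give a simpler proof. A determinant calculation shows that the assumptions of the theorem force the Gram matrix of the document representations to be diagonal. The term-topic matrix then has an explicit formula, and the theorem follows by subtracting the formulas at consecutive times. The proof needs one lemma and no additional assumption, and it improves the bound by a factor of $2T$.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization

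General Terms: Algorithms, Theory

Additional Key Words and Phrases: Topic Modeling, Online Learning, Coordinate Descent, Soft-Thresholding

## 1. INTRODUCTION

A topic model describes each document in a collection as a combination of a few topics. When documents arrive in a stream, the topics are revised after each arrival, and one would like the revisions to become small. Wang et al. [2013, Proposition 5.5] established such a guarantee for online RLSI: under four assumptions, the term-topic matrices satisfy $\|\mathbf U_{t+1}-\mathbf U_t\|_F=O(1/t)$, with an explicit constant.

Their proof estimates a difference of loss values from both sides. The lower estimate follows the decrease of the loss through $T$ rounds of coordinate descent. The upper estimate comes from a Lipschitz bound on the difference of two consecutive losses. Four lemmas are needed in all.

In this work we compute $\mathbf U_t$ instead. One of the assumptions says that coordinate descent finishes in $T$ rounds from every starting point. A round is a linear map up to a bounded error, so that linear map must be nilpotent. This is possible only if the coordinates do not interact, in which case each entry of $\mathbf U_t$ is obtained by a single soft-thresholding.

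The paper contributes 1) a short, self-contained proof of the theorem, with a bound that does not depend on $T$; and 2) a proof that the minimizer $\mathbf U_t$ is unique, which the original argument takes for granted.

Section 2 reviews earlier work. Section 3 describes the algorithm and states the result, Section 4 discusses the proof and its assumptions, and Section 5 concludes. The proof is in the Appendix.

## 2. RELATED WORK

### 2.1. Online Matrix Factorization

Mairal et al. [2010, Lemma 1] proved an $O(1/t)$ bound for online dictionary learning, using a perturbation argument of Bonnans and Shapiro [2000] that combines quadratic growth with a Lipschitz estimate. Later analyses, such as [Zhao and Tan 2016], follow the same plan. These works assume strong convexity, that is, a lower bound on the *eigenvalues* of a Gram matrix.

Wang et al. [2013] assume a lower bound only on its *diagonal entries*, together with finite termination of coordinate descent. The strongly convex results therefore do not apply directly, and much of their proof is spent bridging this difference. Theirs is the only earlier proof of the theorem that we know.

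### 2.2. Coordinate Descent and Determinants

Our tools are classical. The soft-thresholding update appears in [Friedman et al. 2007], and the closed form of the lasso for an orthogonal design in [Tibshirani 1996]. Without the $\ell_1$ penalty, cyclic coordinate descent is the Gauss–Seidel method [Wright 2015], whose iteration matrix comes from a triangular splitting [Varga 1962].

Taking determinants in such a splitting is the idea behind Kahan's necessary condition for the convergence of over-relaxation (see [Varga 1962]). Meany [1969] bounded the closely related products of projections in terms of a Gram determinant. We also use the equality case of Hadamard's inequality, and include its standard proof. We know of no earlier statement of Lemma A.1, although its unpenalized case may well be folklore.

## 3. ONLINE REGULARIZED LATENT SEMANTIC INDEXING

### 3.1. Formulation

There are $M$ terms and $K$ topics, and the parameters are $\lambda_2>0$ and $\theta\ge0$. A prime denotes transposition, and $\|\cdot\|_1$ is the sum of the absolute values of the entries.

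The algorithm starts from any $\mathbf U_0\in\mathbb R^{M\times K}$. At time $t\geq 1$ it receives a document $\boldsymbol d_t\in\mathbb R^M$ and computes its representation $\boldsymbol v_t\in\mathbb R^K$ from the ridge regression equation

$$
(\mathbf U_{t-1}'\mathbf U_{t-1}+\lambda_2\mathbf I)\,\boldsymbol v_t=\mathbf U_{t-1}'\boldsymbol d_t. \tag{1}
$$

It then takes $\mathbf U_t$ to be a minimizer of

$$
\hat f_t(\mathbf U)=\frac1t\sum_{i=1}^t\Big[\|\boldsymbol d_i-\mathbf U\boldsymbol v_i\|_2^2+\lambda_2\|\boldsymbol v_i\|_2^2\Big]+\theta\|\mathbf U\|_1 .
$$

### 3.2. Optimization

Define the averages

$$
\mathbf A_t=\frac1t\sum_{i=1}^t\boldsymbol v_i\boldsymbol v_i',\qquad
\mathbf B_t=\frac1t\sum_{i=1}^t\boldsymbol d_i\boldsymbol v_i',
$$

which are $\mathbf S_t/t$ and $\mathbf R_t/t$ in [Wang et al. 2013]. The minimization of $\hat f_t$ separates over the rows of $\mathbf U$. If $\boldsymbol x'$ is a row of $\mathbf U$ and $\boldsymbol b'$ is the corresponding row of $\mathbf B_t$, the row problem is

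$$
\min_{\boldsymbol x\in\mathbb R^K}\quad \boldsymbol x'\mathbf A_t\boldsymbol x-2\boldsymbol b'\boldsymbol x+\theta\|\boldsymbol x\|_1. \tag{2}
$$

A *round* of coordinate descent minimizes over $x_1,\dots,x_K$ in turn. Write $\mathbf A_t=(a_{kl})$ and suppose $a_{kk}>0$. The terms involving $x_k$ are $a_{kk}x_k^2-2wx_k+\theta|x_k|$, where $w=b_k-\sum_{l\ne k}a_{kl}x_l$. The optimality condition $w-a_{kk}x_k\in\frac\theta2\,\partial|x_k|$ has a unique solution, given by

$$
a_{kk}x_k=\tau\Big(b_k-\sum_{l\ne k}a_{kl}x_l\Big),\qquad
\tau(w)=\operatorname{sign}(w)\max\{|w|-\theta/2,\,0\}. \tag{3}
$$

In particular, a minimizer of Eq. (2) satisfies Eq. (3) for every $k$, and further rounds leave it fixed.

The soft-thresholding function $\tau$ satisfies $|\tau(w)-w|\le\theta/2$. It is also 1-Lipschitz, being continuous and piecewise linear with slopes $0$ and $1$. We apply it to matrices entrywise.

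### 3.3. Convergence Analysis

The following are Assumptions 5.1–5.4 of [Wang et al. 2013]. Their documents are also i.i.d., which we do not need.

**Assumption 3.1.** *Every document satisfies $\|\boldsymbol d_i\|_2\le\delta_1$.*

**Assumption 3.2.** *The minimizers of $\hat f_t$ satisfy $\|\mathbf U\|_F\le\delta_2$.* For minimizers other than $\mathbf U_t$ we use only that they form a bounded set, which is automatic when $\theta>0$.

**Assumption 3.3.** *For each row and every starting point, coordinate descent arrives at a minimizer of Eq. (2) within $T$ rounds, where $T\geq1$.*

**Assumption 3.4.** *Every diagonal entry of $\mathbf A_t$ is at least $\kappa_1>0$.*

**Proposition 3.5.** *If Assumptions 3.1–3.4 hold at times $t$ and $t+1$, then*

$$
\|\mathbf U_{t+1}-\mathbf U_t\|_F\le\frac{1}{2(t+1)\kappa_1}\left(\frac{\delta_1^2\delta_2}{\lambda_2}+\frac{2\delta_1^2}{\sqrt{\lambda_2}}\right). \tag{4}
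$$

The statement is deterministic. When the documents are random and the assumptions hold almost surely, Eq. (4) therefore holds almost surely for all $t$. Proposition 5.5 of [Wang et al. 2013] is the same inequality with the factor $1/2$ replaced by $T$, so it follows at once.

## 4. DISCUSSIONS

Nothing in this section is needed for the proof of Proposition 3.5.

### 4.1. Relationship with the Original Proof

Our proof never compares two values of the loss. It thus dispenses with the growth inequality for one coordinate, its accumulation over coordinates and rounds, and the Lipschitz estimate for $\hat f_t-\hat f_{t+1}$. The bound on $\boldsymbol v_i$, originally obtained from a singular value decomposition, comes from completing a square.

The original proof also starts coordinate descent for $\hat f_t$ at $\mathbf U_{t+1}$ and identifies the end point with $\mathbf U_t$. Assumption 3.3 promises only some minimizer, so this step relies on uniqueness. The formula in Lemma A.1 supplies it.

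### 4.2. Strength of the Termination Assumption

Lemma A.1 shows that Assumption 3.3 is very restrictive. Given the other assumptions, it holds exactly when $\mathbf A_t$ is diagonal, and then one round suffices. Since $\mathbf A_1$ has rank at most one, imposing the assumptions at $t=1$ even forces $K=1$. Our proof makes no use of this. It applies to any $K$ and allows an initial period in which the assumptions fail.

One could instead replace Assumption 3.3 by the condition that $T$ rounds for $\hat f_t$ carry the single starting point $\mathbf U_{t+1}$ to $\mathbf U_t$. Lemma A.1 then does not apply, but the descent argument of Wang et al. does, and it can be condensed as follows. Put

$$
\boldsymbol\Delta=\mathbf U_{t+1}-\mathbf U_t,\qquad
\mathbf E=\mathbf B_{t+1}-\mathbf B_t-\mathbf U_{t+1}(\mathbf A_{t+1}-\mathbf A_t).
$$

The gradient of $\hat f_t-\hat f_{t+1}$ at $\mathbf U_{t+1}$ is $2\mathbf E$. As $\mathbf U_{t+1}$ minimizes $\hat f_{t+1}$, this is a subgradient of $\hat f_t$ there. Along each coordinate $\hat f_t$ is $2\kappa_1$-strongly convex, so a step of length $h$ lowers it by at least $\kappa_1h^2$. Each entry takes $T$ steps, and Cauchy–Schwarz gives

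$$
\frac{\kappa_1}{T}\|\boldsymbol\Delta\|_F^2\le\kappa_1\sum_{\text{steps}}h^2\le\hat f_t(\mathbf U_{t+1})-\hat f_t(\mathbf U_t)\le2\|\mathbf E\|_F\|\boldsymbol\Delta\|_F .
$$

Bounding $\mathbf E$ by Assumption 3.2 and Eq. (5) of the Appendix, which needs only Assumption 3.1, recovers the original constant for this variant.

## 5. CONCLUSIONS

Under the assumptions of its convergence theorem, online RLSI has a term-topic matrix in closed form. This gives a short proof of the theorem and a bound smaller by a factor of $2T$. It also shows how much the termination assumption demands. A natural direction for further work is to analyze RLSI under a stopping rule that asks only for an approximate minimizer.

## APPENDIX

We first derive the formula for $\mathbf U_t$ and then deduce Proposition 3.5.

**LEMMA A.1.** *If Assumptions 3.2–3.4 hold at time $t$, then $\mathbf A_t$ is diagonal and $\mathbf U_t\mathbf A_t=\tau(\mathbf B_t)$.*

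PROOF. Fix one row problem. Write $\mathbf A=\mathbf A_t$, and let $\mathbf L$ be its lower triangular part, including the diagonal. By Assumption 3.4, $\mathbf L$ is invertible. Below, $O(1)$ denotes a vector bounded independently of the starting point $\boldsymbol x$.

If one round takes $\boldsymbol x$ to $\boldsymbol y$, Eq. (3) reads

$$
a_{kk}y_k=\tau\Big(b_k-\sum_{l<k}a_{kl}y_l-\sum_{l>k}a_{kl}x_l\Big).
$$

Since $|\tau(w)-w|\le\theta/2$ and $\boldsymbol b$ is fixed, we get $\mathbf L\boldsymbol y+(\mathbf A-\mathbf L)\boldsymbol x=O(1)$, that is,

$$
\boldsymbol y=\mathbf G\boldsymbol x+O(1),\qquad \mathbf G=\mathbf I-\mathbf L^{-1}\mathbf A .
$$

Thus $T$ rounds take $\boldsymbol x$ to $\mathbf G^T\boldsymbol x+O(1)$, where $\mathbf G^T$ is the $T$-th power. By Assumptions 3.3 and 3.2, this end point is bounded independently of $\boldsymbol x$. A linear map with bounded range is zero, so $\mathbf G^T=\mathbf 0$. All eigenvalues of $\mathbf G$ therefore vanish, and

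$$
1=\det(\mathbf I-\mathbf G)=\frac{\det\mathbf A}{a_{11}\cdots a_{KK}} .
$$

Hence the positive semi-definite matrix $\mathbf Q=(a_{kl}/\sqrt{a_{kk}a_{ll}})$ has determinant $1$ and trace $K$. Its eigenvalues have geometric and arithmetic mean both equal to $1$, so they all equal $1$. Thus $\mathbf Q=\mathbf I$, and $\mathbf A$ is diagonal.

For each row $\boldsymbol x'$ of $\mathbf U_t$, Eq. (3) now says $a_{kk}x_k=\tau(b_k)$, which is the stated formula. □

PROOF OF PROPOSITION 3.5. Put $\boldsymbol z=\mathbf U_{i-1}\boldsymbol v_i$. Taking the inner product of Eq. (1) at time $i$ with $\boldsymbol v_i$ gives

$$
\lambda_2\|\boldsymbol v_i\|_2^2=\boldsymbol z'\boldsymbol d_i-\|\boldsymbol z\|_2^2=\tfrac14\|\boldsymbol d_i\|_2^2-\|\boldsymbol z-\tfrac12\boldsymbol d_i\|_2^2\le\tfrac14\delta_1^2 .
$$

So $\|\boldsymbol v_i\boldsymbol v_i'\|_F\le\delta_1^2/(4\lambda_2)$ and $\|\boldsymbol d_i\boldsymbol v_i'\|_F\le\delta_1^2/(2\sqrt{\lambda_2})$. When a new term joins an average of $t$ terms, the average changes by $1/(t+1)$ times the difference between the new term and the old average. Hence

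$$
\|\mathbf A_{t+1}-\mathbf A_t\|_F\le\frac{\delta_1^2}{2\lambda_2(t+1)},\qquad
\|\mathbf B_{t+1}-\mathbf B_t\|_F\le\frac{\delta_1^2}{\sqrt{\lambda_2}\,(t+1)}. \tag{5}
$$

Subtracting the formulas of Lemma A.1 at times $t+1$ and $t$ gives

$$
(\mathbf U_{t+1}-\mathbf U_t)\mathbf A_t=\tau(\mathbf B_{t+1})-\tau(\mathbf B_t)-\mathbf U_{t+1}(\mathbf A_{t+1}-\mathbf A_t).
$$

Here $\mathbf A_t$ is diagonal with diagonal entries at least $\kappa_1$, the function $\tau$ is 1-Lipschitz, and $\|\mathbf U_{t+1}\|_F\le\delta_2$. Therefore

$$
\kappa_1\|\mathbf U_{t+1}-\mathbf U_t\|_F\le\|\mathbf B_{t+1}-\mathbf B_t\|_F+\delta_2\|\mathbf A_{t+1}-\mathbf A_t\|_F ,
$$

and substituting Eq. (5) yields Eq. (4). □
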